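\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\an}{\mathtt{an}}
\newcommand{\pa}{\mathtt{pa}}
\newcommand{\adj}{\mathtt{adj}}
\newcommand{\PenPC}{\texttt{PenPC}}
\newcommand{\RelayPC}{\texttt{RelayPC}}

\begin{document}
\title{\RelayPC: A Clique-based Approach to Remove Co-parent Edges from a Known Moral Graph, with Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \PenPC{} algorithm of Ha, Sun and Xie estimates the moral graph of a directed acyclic graph (DAG), and then decides whether each edge $i-j$ is in the skeleton by trying up to $2^{|C|}$ conditioning sets. Here $C$ contains the set $B$ of common neighbors of $i$ and $j$, and may contain all their neighbors. We determine how far this number can be reduced when the moral graph is known and the independence tests are exact. If only the pair $(i,j)$ is tested, the worst-case number of tests has order $2^{(|B|+|C|)/2}$, even when $|B|=1$. If other pairs are tested, the exponential dependence on $|C|$ disappears. Our main result is an adjacency criterion that conditions only on subsets of the cliques through $i-j$. It also produces a separation set, which may be much larger than any set tested, and it remains valid with latent variables. Up to polynomial factors, the worst-case cost of an edge is then the number of cliques through it for non-adaptive procedures, and $2^{\omega}$ for adaptive procedures, where $\omega$ is the size of the largest clique in $B$. Both lower bounds hold for every graph on a non-empty $B$.
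\end{abstract}

\section{Introduction}

In a study of gene regulation, an undirected network is often estimated first, and attention then turns to particular edges. An edge between two genes may mean that one regulates the other. It may also mean only that the two have a common target. These explanations predict different outcomes for an intervention, so one would like to tell them apart, preferably without resolving the rest of the network.

In the language of directed acyclic graphs (DAGs), the undirected network is the \emph{moral graph}, and the question is whether one of its edges belongs to the \emph{skeleton}. The \PenPC{} algorithm \citep{ha} answers this question in its second step. For an edge $i-j$ it forms the set $B$ of common neighbors, and a larger set $C$ of neighbors that might descend from a common child. It then looks for a separation set among $2^{|C|}$ candidates. This count governs the running time. Through a union bound, it also brings the maximum degree into the signal strength condition of their consistency theorem. A single common neighbor can cause $C$ to include every neighbor of $i$ and $j$, so the count is largest for edges between hubs.

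In this paper we ask how much of this search is necessary, assuming that the moral graph is known and that the tests make no errors. Procedures that test only the pair $(i,j)$ can lower the count to $2^{(|B|+|C|)/2}$, and in the worst case no further. However, a separation set does not have to be tested in order to be found. We show that the status of the edge, and a separation set if there is one, can be read from the dependence \emph{among the neighbors} of $i$ and $j$, conditional on the cliques through $i-j$. For example, an edge that lies in one triangle is settled by tests with at most three conditioning variables, however large its separation sets are. We call the resulting method \RelayPC, and we prove that its cost is optimal among non-adaptive procedures up to a polynomial factor.

Section 2 reviews the background and earlier work. Section 3 describes the method, and Section 4 states the upper and lower bounds. Section 5 gives three examples, and Section 6 concludes. All proofs are in the Supplementary Materials.

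\section{Review of Skeleton Estimation}

\subsection{Directed Acyclic Graphs and Moral Graphs}

Let $\mG$ be a DAG on $V\cup L$. The $p$ vertices of $V$ are observed and those of $L$ are latent. The setting of \citet{ha} is $L=\emptyset$. We write $u\perp v\mid Z$ if $Z$ d-separates $u$ and $v$ in $\mG$.

\begin{definition}
A \emph{test} specifies distinct $u,v\in V$ and a set $Z\subseteq V\setminus\{u,v\}$, and reports whether $u\perp v\mid Z$. Its \emph{order} is $|Z|$. Two observed vertices are \emph{adjacent} if no set of observed vertices d-separates them.
\end{definition}

A test is thus an error-free conditional independence test in a faithful distribution. Every DAG has a faithful Gaussian distribution \citep{meek}, so our lower bounds apply to procedures based on such tests in Gaussian models. If $L=\emptyset$, the adjacent pairs form the skeleton of $\mG$. In general they form the skeleton of its maximal ancestral graph \citep{rs}.

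Let $H$ be the graph on $V$ that joins $u$ and $v$ when $u\not\perp v\mid V\setminus\{u,v\}$. For $L=\emptyset$ it is the moral graph, which consists of the skeleton and the edges between co-parents, and we keep this name in general. It is the target of the first step of \PenPC. Write $\adj(v)$ for the neighbors of $v$ in $H$. Fix an edge $i-j$ of $H$ and, following \citet{ha}, define
\begin{itemize}
\item $A=[\adj(i)\cup\adj(j)]\setminus\{i,j\}$;
\item $B=\adj(i)\cap\adj(j)$;
\item $C$, the set of vertices of $A$ whose component in $H-\{i,j\}$ meets $B$.
\end{itemize}
Then $B\subseteq C\subseteq A$, and the candidates of \PenPC{} are the sets $A\setminus D$ with $D\subseteq C$.

A \emph{clique} is any set of pairwise joined vertices, possibly empty and not necessarily maximal. Let $\kappa$ be the number of cliques of the induced graph $H[B]$, and let $\omega$ be their largest size. Equivalently, $\kappa$ is the number of cliques of $H$ that contain $i$ and $j$. We have $2^\omega\le\kappa\le 2^{|B|}$.

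\subsection{Skeleton estimation using independence tests}

The PC algorithm \citep{sgs} removes an edge when a test finds its endpoints independent. Several methods apply the same rule to the edges of $H$. \citet{mt} search the subsets of the smaller Markov blanket. \citet{pe} search over common neighbors and their possible descendants, and \PenPC{} searches the subsets of $C$.

Later algorithms share information between pairs. Given $H$, the algorithm of \citet{marvel} eliminates one vertex at a time and uses $O(p\Delta^2 2^{\Delta})$ tests, where $\Delta$ is the maximum in-degree. \citet{lmarvel} extend this approach to latent variables. \citet{ganian} use the number of edge-disjoint paths in a known supergraph as the parameter. Building on \citet{szu}, \citet{gas} use $p^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. These bounds concern the whole graph. The parameters $\Delta$ and $s$, like the blanket sizes, can be of order $p$ while the edge of interest has $\kappa=2$. On the negative side, exponential lower bounds have been obtained by deleting one edge from a complete DAG with hidden order \citep{marvel,zsu,gas}. Our Theorem~\ref{th:lower} adapts that device.

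A separate literature asks what low-order tests reveal without knowledge of $H$. \citet{textor} use simplicial vertices of the marginal dependence graph. \citet{wl} show that low-order tests exclude some edges whose endpoints they do not separate, and \citet{kocaoglu} characterizes the DAGs that such tests cannot distinguish. In that setting an edge may remain undecided. We also use a known principle: a vertex that turns an independence into a dependence is not an ancestor of the variables involved \citep{ch}. Lemma~\ref{lm:simp} is a form of this principle.

We make two contributions. First, we give a necessary and sufficient condition for adjacency whose conditioning sets stay inside the cliques through the edge. To our knowledge, no earlier method decides an edge with $|B|=1$ using polynomially many tests, or tests of bounded order, without a restriction on the rest of the graph. Second, we prove lower bounds for pair searches, non-adaptive procedures and adaptive procedures, which locate the limit of improvement for each class.

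\section{Methods}

The input is $H$ and an edge $i-j$. Let $\mS$ be the collection of cliques of $H[B]$. For $S\in\mS$ put $K_S=S\cup\{i,j\}$.

\medskip
\textbf{Step 1. (Dependence graphs)} For each $S\in\mS$, construct the graph $\Gamma_S$ on $(A\setminus S)\cup\{i,j\}$ whose edges are
\[
u\sim_S v\quad\Longleftrightarrow\quad u\not\perp v\mid K_S\setminus\{u,v\}.
\]
Let $N_S[v]$ consist of $v$ and its neighbors in $\Gamma_S$. The vertex $v$ is \emph{simplicial} if $N_S[v]$ is a clique of $\Gamma_S$.

\begin{definition}
A vertex $w\in A\setminus B$ is a \emph{relay} if, for every $S\in\mS$, the set $N_S[w]$ is a clique of $\Gamma_S$ that contains $i$ and $j$.
\end{definition}

\textbf{Step 2. (Decision)} This step performs no tests.
\begin{itemize}
\item[(a)] If $i\not\sim_S j$ for some $S\in\mS$, remove the edge and return $S$.
\item[(b)] Otherwise, if there is a relay $w$, remove the edge and return
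\begin{equation}\label{eq:Z}
Z(w)=\{y\in A:\ N_S[y]=N_S[w]\text{ for every }S\in\mS\text{ with }y\notin S\}.
\end{equation}
\item[(c)] Otherwise, keep the edge.
\end{itemize}

The idea is easiest to see when $L=\emptyset$. Suppose that $i$ and $j$ are not adjacent and that no clique of $H[B]$ separates them. Then the later of the two has a parent outside $B$, and this parent is a relay. The difficulty is to show that a descendant cannot imitate a relay when the edge is real. A real edge $i\to j$ forces all other parents of $j$ into one clique of $H[B]$. The same holds for the other parents of each common child. Conditioning on one of these cliques exposes the imitation.

\section{Theoretical Properties}

Throughout this section $H$ is known. A procedure is \emph{non-adaptive} if it chooses all its tests before seeing any answer.

\subsection{Upper Bounds}

\begin{theorem}\label{th:main}
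Let $\mG$ be any DAG, with or without latent vertices, and let $i-j$ be an edge of $H$. Then $i$ and $j$ are non-adjacent if and only if some clique of $H[B]$ separates them or a relay exists. For every relay $w$ we have $i\perp j\mid Z(w)$.

Consequently, \RelayPC{} decides the edge correctly and returns a separation set whenever one exists. It is non-adaptive, involves only the variables in $A\cup\{i,j\}$, and uses at most $\kappa\binom{|A|+2}{2}$ tests, each of order at most $\omega+2$.
\end{theorem}

In particular, tests of order at most $t$ settle every edge of $H$ that lies in no clique of more than $t$ vertices. No condition on degrees or in-degrees is needed. If adaptive tests of large order are allowed, most cliques can be skipped.

\begin{theorem}\label{th:adaptive}
In the setting of Theorem~\ref{th:main}, there is an adaptive preprocessing stage of at most $\binom p3$ tests, shared by all edges, after which each edge can be decided with at most $p\,2^{\omega}\binom{|A|+2}{2}$ tests. A separation set is returned whenever one exists.
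\end{theorem}

Theorem~\ref{th:main} has a sample version. Suppose that we have $n$ independent Gaussian observations, and let $E'_n$ be any set of edges of $H$. We use the following conditions, with constants $\alpha,\beta\in[0,1)$ and $\bar\rho<1$.
\begin{itemize}
\item[(R1)] $\log p=O(n^{\alpha})$, and $\log\kappa=O(n^{\beta})$ uniformly over $E'_n$.
\item[(R2)] Every partial correlation used in Step 1 for an edge of $E'_n$ is zero under d-separation. Otherwise its absolute value lies in $[n^{-d},\bar\rho\,]$, where $0<d<\min\{(1-\alpha)/2,(1-\beta)/2\}$.
\end{itemize}

\begin{corollary}\label{co:sample}
Assume (R1) and (R2). Declare dependence when the absolute sample partial correlation exceeds $n^{-d}/2$. With probability tending to one, \RelayPC{} decides every edge of $E'_n$ correctly and returns valid separation sets.
\end{corollary}

Theorem 2 of \citet{ha}, which also takes $H$ as known, has the maximum degree of $H$ in place of $\log\kappa$. The degree is never smaller than $\log\kappa$ and can be much larger. However, (R2) concerns different partial correlations from their assumption (A6), and we do not claim that it is weaker.

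\subsection{Lower Bounds}

The lower bounds use DAGs without latent vertices. They allow randomized procedures. We say that a procedure \emph{decides} $i-j$ if it is correct with probability at least $2/3$ on every DAG with moral graph $H$.

A \emph{pair search} is a procedure, possibly adaptive, whose tests all have the form $i\perp j\mid Z$. The sets $Z$ may be arbitrary. The search of \PenPC{} over $D\subseteq C$ is an example.

\begin{theorem}\label{th:pair}
Let $L=\emptyset$.
\begin{itemize}
\item[(a)] Every edge can be decided by a non-adaptive pair search with at most $2^{\lfloor(|B|+|C|)/2\rfloor}$ tests.
\item[(b)] For all $b\ge1$ and $c\ge b+4$, there is a moral graph with an edge satisfying $|B|=b$ and $|A|=|C|=c$, such that every pair search deciding this edge needs at least $2^{\lfloor(b+c)/2\rfloor}/24$ tests in the worst case.
\end{itemize}
\end{theorem}

Part (a) combines Lemma 3 of \citet{ha} with the smaller-blanket rule of \citet{mt}. Part (b) shows that no other choice of candidate sets improves on it by more than a constant factor. With $b=1$, Theorems~\ref{th:main} and~\ref{th:pair} give an exponential gap between pair searches and general procedures.

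The last theorem shows that the factors $\kappa$ and $2^\omega$ are necessary, whatever graph the common neighbors induce.

\begin{theorem}\label{th:lower}
For every graph $J$ with at least one vertex, there is a moral graph $H$ on $O(|V(J)|^2)$ vertices with an edge $i-j$ such that $H[B]=J$, $|A|=3|B|$, and the following hold in the worst case.
\begin{itemize}
\item[(a)] Every non-adaptive procedure deciding $i-j$ needs at least $(\kappa-1)/3$ tests.
\item[(b)] Every procedure deciding $i-j$ needs at least $(2^{\omega}-1)/3$ tests, and needs a test of order at least $\omega-1$.
\end{itemize}
\end{theorem}

\section{Examples}

\textbf{An edge in a single triangle.} Take disjoint sets $Q_i$ and $Q_j$ of 99 vertices each, and a set $T\subseteq Q_i\cup Q_j$ with 50 vertices in each. Put a complete DAG on $T$. Let $T\cap Q_i$ be the parents of $i$, and $T\cap Q_j$ the parents of $j$. Add $i\to k\leftarrow j$, and make $k$ the parent of the remaining vertices of $Q_i\cup Q_j$. Finally add three childless vertices $s_i,s_j,s_k$ with parent sets $Q_i\cup\{i\}$, $Q_j\cup\{j\}$ and $Q_i\cup Q_j\cup\{k\}$.

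Here $B=\{k\}$ and $|C|=201$, and every separation set has at least 50 vertices. \PenPC{} has $2^{201}$ candidates. The moral graph is the one used in Theorem~\ref{th:pair}(b), so every pair search needs $2^{101}/24$ tests on some DAG with this moral graph. \RelayPC{} uses at most $41{,}006$ tests of order at most three. For $w\in T$ it finds $N_S[w]=T\cup\{i,j,s_i,s_j\}$ for both $S=\emptyset$ and $S=\{k\}$, and it returns $Z(w)=T$.

\medskip
\textbf{The sets must be computed in the moral graph.} The pseudo-code in Section S.2 of the May 2014 version of \citet{ha} first deletes marginally independent pairs, and then computes $A$, $B$ and $C$ in the pruned graph. This can fail even with exact tests. Consider the DAG formed by
\[
i\leftarrow z\to j,\qquad i\to k\leftarrow j,\qquad i\to x\leftarrow u\to y\leftarrow j .
\]
The marginal tests delete $i-u$ and $j-u$, which leaves the skeleton and the edge $i-j$. In that graph $A=\{z,k,x,y\}$ and $C=\{z,k\}$. Every candidate contains $x$ and $y$ and omits $u$, so the third path is always open and $i-j$ is never deleted. Their Lemma 3 computes the sets in $H$ and is not affected. All our comparisons refer to the candidates of that lemma.

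\medskip
\textbf{Selection bias cannot be allowed.} Let $|Q_i|=|Q_j|=m$. Form an undirected graph that is complete on $Q_i\cup Q_j$, joins $i$ to $Q_i$, and joins $j$ to $Q_j$. Consider it with and without the edge $i-j$. Realize each undirected edge by conditioning on an unobserved common child, and add $i\to k\leftarrow j$. The two models have the same $H$, with $B=\{k\}$. If $|Z|<m$, both undirected graphs remain connected after deleting $Z$. The only independences given $Z$ are then those between $k$ and the other vertices when $i,j\in Z$. Hence no test of order below $m$ distinguishes the two models.

\section{Conclusions}

Given the moral graph and exact tests, the $2^{|C|}$ candidates of \PenPC{} can be reduced to order $2^{(|B|+|C|)/2}$ by a pair search, and in the worst case no further. Tests of other pairs reduce the exponential part of the cost to $\kappa$ without adaptivity and to $2^\omega$ with it. Both are optimal up to polynomial factors.

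These guarantees are for individual edges. When the whole skeleton is wanted and all in-degrees are small, the bound of \citet{marvel} is better. \RelayPC{} also relies on dependences between non-adjacent neighbors, which may be weak in data, and we have not studied its empirical performance. It would be useful to have a version that tolerates a few wrong answers in Step 1.

\begin{thebibliography}{99}\small
\bibitem[Akbari et~al.(2021)]{lmarvel} Akbari, S., Mokhtarian, E., Ghassami, A. and Kiyavash, N. (2021). Recursive causal structure learning in the presence of latent variables and selection bias. \emph{NeurIPS}.
\bibitem[Claassen and Heskes(2011)]{ch} Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. \emph{UAI}.
\bibitem[Franquesa Mon\'es et~al.(2026)]{gas} Franquesa Mon\'es, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. \emph{AISTATS}. arXiv:2603.21844.
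\bibitem[Ganian et~al.(2024)]{ganian} Ganian, R., Korchemna, V. and Szeider, S. (2024). Revisiting causal discovery from a complexity-theoretic perspective. \emph{IJCAI}, 3377--3385.
\bibitem[Ha et~al.(2014)]{ha} Ha, M.~J., Sun, W. and Xie, J. (2014). PenPC: A two-step approach to estimate the skeletons of high dimensional directed acyclic graphs. arXiv:1405.1603.
\bibitem[Kalisch and B\"uhlmann(2007)]{kb} Kalisch, M. and B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{JMLR} 8, 613--636.
\bibitem[Kocaoglu(2023)]{kocaoglu} Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. arXiv:2301.09028.
\bibitem[Lauritzen(1996)]{lauritzen} Lauritzen, S.~L. (1996). \emph{Graphical Models}. Oxford University Press.
\bibitem[Margaritis and Thrun(1999)]{mt} Margaritis, D. and Thrun, S. (1999). Bayesian network induction via local neighborhoods. \emph{NIPS}.
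\bibitem[Meek(1995)]{meek} Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. \emph{UAI}.
\bibitem[Mokhtarian et~al.(2020)]{marvel} Mokhtarian, E., Akbari, S., Ghassami, A. and Kiyavash, N. (2020). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.
\bibitem[Pellet and Elisseeff(2008)]{pe} Pellet, J.-P. and Elisseeff, A. (2008). Using Markov blankets for causal structure learning. \emph{JMLR} 9, 1295--1342.
\bibitem[Richardson and Spirtes(2002)]{rs} Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. \emph{Annals of Statistics} 30, 962--1030.
\bibitem[Shiragur et~al.(2024)]{szu} Shiragur, K., Zhang, J. and Uhler, C. (2024). Causal discovery with fewer conditional independence tests. \emph{ICML}.
\bibitem[Spirtes et~al.(2000)]{sgs} Spirtes, P., Glymour, C. and Scheines, R. (2000). \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press.
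\bibitem[Textor et~al.(2015)]{textor} Textor, J., Idelberger, A. and Li\'skiewicz, M. (2015). Learning from pairwise marginal independencies. \emph{UAI}.
\bibitem[Verma and Pearl(1990)]{vp} Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. \emph{UAI}.
\bibitem[Wien\"obst and Li\'skiewicz(2020)]{wl} Wien\"obst, M. and Li\'skiewicz, M. (2020). Recovering causal structures from low-order conditional independencies. \emph{AAAI}.
\bibitem[Zhang et~al.(2024)]{zsu} Zhang, J., Shiragur, K. and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
\textbf{\Large Supplementary Materials}
\end{center}

\section{Moral graphs of ancestral sets}

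Every vertex counts as its own ancestor and descendant. Let $\an(X)$ be the set of ancestors of $X$ in $V\cup L$. The \emph{family} of a vertex $t$ is $\{t\}\cup\pa(t)$. The moral graph of $\an(X)$ joins two vertices when both belong to the family of some $t\in\an(X)$. A path or walk in it is \emph{hidden} if all its interior vertices are latent.

For $X\subseteq V$, let $M(X)$ be the graph on $\an(X)\cap V$ that joins two vertices when the moral graph of $\an(X)$ has a hidden path between them. A set $Z$ d-separates $u$ and $v$ exactly when it separates them in the moral graph of $\an(Z\cup\{u,v\})$ \citep[Proposition 3.25]{lauritzen}. This gives the first fact below. The other two follow from the definition.
\begin{itemize}
\item[(M1)] $u\not\perp v\mid Z$ if and only if $M(Z\cup\{u,v\})$ has a path from $u$ to $v$ that avoids $Z$. In particular $H=M(V)$.
\item[(M2)] If $X\subseteq\an(Y)$, then $M(X)\subseteq M(Y)\subseteq H$.
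\item[(M3)] If $v$ is a vertex of $M(X)$ and $u\in V$ is an ancestor of $v$, then $M(X)$ has a path from $u$ to $v$ made of descendants of $u$.
\end{itemize}
By (M1),
\begin{equation}\label{eq:path}
u\sim_S v\iff M(K_S\cup\{u,v\})\text{ has a $u$--$v$ walk with no interior vertex in }K_S .
\end{equation}

Suppose that $x\in X$ has no proper descendant in $X$. We call the set consisting of $x$ and its neighbors in $M(X)$ a \emph{block}. When $L=\emptyset$, the blocks are the families.

\begin{lemma}\label{lm:block}
Every block $F$ is a clique of $M(F)$, and hence of $H$.
\end{lemma}

\begin{proof}
Let $x$ and $X$ define $F$. For $u\in F\setminus\{x\}$, take a hidden path $\pi_u$ from $u$ to $x$ in the moral graph of $\an(X)$. Since $x$ has no child in $\an(X)$, the vertex before $x$ is a parent of $x$.

We claim that $\pi_u$ lies in the moral graph of $\an(F)$. This is clear if it has one edge. Otherwise, each of its edges has a latent endpoint $l$ and lies in the family of some $t\in\an(X)$. Follow a directed path from $t$ to $X$ until its first observed vertex $y$, which may be $t$. Going back from $y$ to $t$, then to $l$, and then along $\pi_u$ gives a hidden walk from $y$ to $x$. Thus $y\in F$ and $t\in\an(F)$, which proves the claim.

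For distinct $u,v\in F\setminus\{x\}$, the vertices before $x$ on $\pi_u$ and $\pi_v$ are equal or are co-parents of $x$. Joining the two paths there gives a hidden walk from $u$ to $v$.
\end{proof}

\section{Proofs}

\subsection{Lemmas for Theorem 1}

Call a collection $\mS$ of subsets of $B$ \emph{admissible} if it is closed under taking subsets and contains $F\cap B$ for every block $F$. By Lemma~\ref{lm:block}, the cliques of $H[B]$ are admissible. We prove that Steps 1 and 2 are correct for every admissible $\mS$, since Theorem~\ref{th:adaptive} needs this generality.

The method is symmetric in $i$ and $j$, so we assume $j\notin\an(i)$. Put $M_0=M(\{i,j\})$, let $U_0$ be its vertex set, and let $P$ be the set of neighbors of $j$ in $M_0$. Then $P\cup\{j\}$ is a block, and so it is a clique of $M_0$. If $i\in P$, then (M1) and (M2) show that $i$ and $j$ are adjacent. If $i\notin P$, then $P\subseteq A$ and $i\perp j\mid P$.

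We shall use the fact that two simplicial vertices joined by an edge have the same closed neighborhood.

\begin{lemma}\label{lm:simp}
Every $v\in(A\setminus S)\cap\an(K_S)$ is simplicial in $\Gamma_S$.
\end{lemma}

\begin{proof}
Let $y\sim_S v\sim_S z$ with $y\ne z$. Since $v\in\an(K_S)$, both walks supplied by (\ref{eq:path}) lie in $M(K_S\cup\{y,z\})$. Their concatenation has no interior vertex in $K_S$.
\end{proof}

\begin{lemma}\label{lm:exist}
Suppose that $i$ and $j$ are non-adjacent and that no member of $\mS$ separates them. Then $P\setminus B$ is non-empty. Every $w_0\in P\setminus B$ is a relay and satisfies $P\subseteq Z(w_0)$.
\end{lemma}

\begin{proof}
If $P\subseteq B$, then $P\in\mS$ by admissibility. This is excluded because $P$ separates $i$ and $j$.

Fix $S\in\mS$. The set $S\cap U_0$ belongs to $\mS$ and so does not separate $i$ and $j$. Hence $M_0$ has a path from $i$ to $j$ that avoids $S$. The vertex $v$ before $j$ lies in $P\setminus S$, and $v\sim_S i$ and $v\sim_S j$. The vertices of $P\setminus S$ are pairwise joined in $\Gamma_S$, and they are simplicial by Lemma~\ref{lm:simp}. They therefore all have the closed neighborhood $N_S[v]$, which is a clique containing $i$ and $j$.
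\end{proof}

The next construction is used for the converse. For $X\subseteq V$, let $U=U(X)$ be the set of observed ancestors of $X\cup\{i,j\}$. Order $U$ so that ancestors precede descendants, $U_0$ comes first, and $j$ is the last vertex of $U_0$. Every vertex after $j$ is then an ancestor of a member of $X$.

For $x\in U$, let $U_{\le x}=\{v\in U:v\le x\}$. Let $F_x$ be the block formed by $x$ and its neighbors in $M(U_{\le x})$. We call $x$ a \emph{junction} if $i,j\in F_x$. A junction satisfies $x\ge j$, and $j$ is a junction exactly when $i$ and $j$ are adjacent.

\begin{lemma}\label{lm:junction}
(a) If $x$ is a junction, then $F_x\subseteq B\cup\{i,j\}$, and the sets $F_x\setminus\{i,j\}$ and $S_x:=F_x\setminus\{i,j,x\}$ belong to $\mS$. Moreover,
\begin{equation}\label{eq:star}
y\not\sim_{S_x}x\qquad\text{for every }y\in(A\cap U_{\le x})\setminus F_x .
\end{equation}
(b) If $i-j$ is an edge of $M(U)$, then $U$ has a junction.
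\end{lemma}

\begin{proof}
(a) The block $F_x$ is a clique of $H$ containing $i$ and $j$, which gives the first assertions. Whether or not $x=j$, the conditioning set in (\ref{eq:star}) is $F_x\setminus\{x\}$. This set contains all neighbors of $x$ in $M(F_x\cup\{y\})\subseteq M(U_{\le x})$.

(b) Take the first $x\ge j$ such that $i-j$ is an edge of $M(U_{\le x})$. If $x=j$, it is a junction. Otherwise, a hidden path from $i$ to $j$ in the moral graph of $\an(U_{\le x})$ uses an edge from the family of some $t\in\an(U_{\le x})\setminus\an(U_{\le x}\setminus\{x\})$. There is a directed path from $t$ to $x$, and $x$ is its only observed vertex. Each end of the edge is $t$ or a parent of $t$. Hence both $i$ and $j$ have hidden walks to $x$.
\end{proof}

\begin{lemma}\label{lm:key}
If $w$ is a relay, then $U=U(\{w\})$ has no junction. In particular, $i$ and $j$ are non-adjacent.
\end{lemma}

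\begin{proof}
Suppose that there is a junction, and let $x$ be the last one. Put $S=S_x$ and $S'=F_x\setminus\{i,j\}$, so that $K_S\subseteq K_{S'}=F_x\subseteq U_{\le x}$. Note that $M(Y)=M(U)$ whenever $\{i,j,w\}\subseteq Y\subseteq U$.

First, $x\sim_S w$. If $x=j$, this holds because $w$ is a relay. If $x>j$, then $x$ is an ancestor of $w$, and it follows from (M3). Since $w\notin B$, we have $w\notin F_x$, and (\ref{eq:star}) forces $w>x$.

Let $u$ be the first vertex of $A\cap U$ after $x$. It is an ancestor of $w$, so $u\in N_{S'}[w]$ by (M3). Since $w$ is a relay, $u\sim_{S'}i$ and $u\sim_{S'}j$. Since $u$ is not a junction, some $e\in\{i,j\}$ is outside $F_u$.

By (\ref{eq:path}), there is a path from $u$ to $e$ in $M(F_x\cup\{u\})\subseteq M(U_{\le u})$ with no interior vertex in $F_x$. It has an interior vertex because $e\notin F_u$. Let $y$ be the last one. Then $y$ is a neighbor of $e$ in $H$ and lies outside $F_x$, so $y\in A$. Also $y<u$, so the choice of $u$ gives $y<x$. Therefore $y\not\sim_S x$ by (\ref{eq:star}).

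On the other hand, follow the path from $y$ back to $u$, and continue to $w$ by (M3). This walk lies in $M(U)$ and avoids $F_x$, so $y\sim_S w$. Thus $N_S[w]$ contains $x$ and $y$ and is not a clique, a contradiction.
\end{proof}

If a relay exists, then $i\sim_S j$ for all $S\in\mS$ by definition. Together with Lemma~\ref{lm:key}, this gives the hypotheses of Lemma~\ref{lm:exist}. In the next two lemmas we assume that a relay exists, and we fix $w_0\in P\setminus B$.

\begin{lemma}\label{lm:twins}
For every relay $w$ and every $S\in\mS$, we have $N_S[w]=N_S[w_0]$. Hence $Z(w)=Z(w_0)$.
\end{lemma}

\begin{proof}
Let $U=U(\{w\})$. Let $\Xi$ be the component of $w$ in $M(U)-K_S$, and let $u$ be the first vertex of $\Xi\cap A$.

Suppose that $u>j$, and put $S_1=S\cap U_{\le u}$. By (M3), $u\in N_{S_1}[w]$, so $u\sim_{S_1}i$ and $u\sim_{S_1}j$. The corresponding paths lie in $M(U_{\le u})$. Their interior vertices therefore avoid all of $K_S$, belong to $\Xi$, and precede $u$. A last interior vertex would also belong to $A$, contrary to the choice of $u$. So both paths are single edges and $u$ is a junction, which contradicts Lemma~\ref{lm:key}.

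Hence $u\in U_0$. Put $S_0=S\cap U_0$. Since $u\in\Xi$, we have $u\in N_{S_0}[w]$, and so $u\sim_{S_0}j$. The corresponding path lies in $M_0$ and meets $K_S$ only at $j$. The vertex before $j$ is thus in $P\cap\Xi$. As $P$ is a clique of $M_0$ and $w_0\notin K_S$, it follows that $w_0\in\Xi$. Therefore $w_0\in N_S[w]$. Both vertices are simplicial, so their closed neighborhoods agree.
\end{proof}

\begin{lemma}\label{lm:sep}
The set $Z=Z(w_0)$ d-separates $i$ and $j$.
\end{lemma}

\begin{proof}
Let $U=U(Z)$, so that $M(U)=M(Z\cup\{i,j\})$. By (M1), it suffices to show that every neighbor $v$ of $j$ in $M(U)$ belongs to $Z$.

\smallskip\noindent\underline{Step 1: $v\neq i$.}
Otherwise Lemma~\ref{lm:junction}(b) gives a junction $x$. Since $i$ and $j$ are non-adjacent, $x>j$, and so $x$ is an ancestor of some $y\in Z$. We have $y\ge x$, and hence $y\notin S_x$. By (M3) and (\ref{eq:Z}), $x\in N_{S_x}[y]=N_{S_x}[w_0]$. This contradicts (\ref{eq:star}), because $w_0\in(A\cap U_0)\setminus B$.

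Thus $v\in A$. Fix $S\in\mS$ with $v\notin S$. It remains to show that $v$ is simplicial in $\Gamma_S$ and lies in $N_S[w_0]$, since then $N_S[v]=N_S[w_0]$.

\smallskip\noindent\underline{Step 2: The case $v\notin U_0$.}
Here $v$ is an ancestor of some $y\in Z$. Let $S_1$ be $S$ with the descendants of $v$ removed. Then $y\notin S_1$, and $K_{S_1}$ contains no descendant of $v$. By (M3), $v\in N_{S_1}[y]=N_{S_1}[w_0]$. The corresponding path from $v$ to $w_0$ lies in $M(K_{S_1}\cup\{v\})$, which contains no proper descendant of $v$. Hence it avoids $S$, and $v\in N_S[w_0]$.

If $S\ne S_1$, then $v\in\an(K_S)$, and $v$ is simplicial by Lemma~\ref{lm:simp}. If $S=S_1$, any walk that shows $z\sim_S v$ can be continued to $y$ by (M3). So $N_S[v]\subseteq N_S[y]=N_S[w_0]$, and again $v$ is simplicial.

\smallskip\noindent\underline{Step 3: The case $v\in U_0$.}
Now $v$ is simplicial by Lemma~\ref{lm:simp}. By Lemma~\ref{lm:exist} we may assume $v\notin P$. Take a hidden path from $v$ to $j$ in the moral graph of $\an(U)$. Consider its first edge that is absent from the moral graph of $\an(\{i,j\})$. This edge lies in the family of some $t\notin\an(\{i,j\})$, and $t$ is an ancestor of some $y\in Z$.

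The end of this edge nearer to $v$ belongs to $\an(\{i,j\})$, so it is a parent of $t$. Follow the hidden path from $v$ to that parent, step to $t$, and follow a directed path to $y$. This walk lies in the moral graph of $\an(\{i,j,y\})$, and all its observed vertices other than $v$ are outside $U_0$. With $S_0=S\cap U_0$, we obtain $v\in N_{S_0}[y]=N_{S_0}[w_0]$. The corresponding path from $v$ to $w_0$ lies in $M_0$, so it avoids $S$. Hence $v\in N_S[w_0]$.
\end{proof}

\subsection{Proof of Theorem 1}

In case (a) of Step 2, the returned set separates $i$ and $j$ by the definition of $\Gamma_S$. In case (b), it separates them by Lemmas~\ref{lm:twins} and~\ref{lm:sep}. In case (c), $i$ and $j$ are adjacent by Lemma~\ref{lm:exist}. Each $\Gamma_S$ requires at most $\binom{|A|+2}{2}$ tests, whose conditioning sets are contained in $K_S$. When $\mS$ consists of the cliques of $H[B]$, we have $|\mS|=\kappa$ and $|K_S|\le\omega+2$. \qed

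\subsection{Proof of Theorem 2}

We use the vertex elimination scheme of \citet{marvel}, but omit its removability tests, which are its exponential part. For $W\subseteq V$, let $H_W$ be the graph on $W$ that joins $u$ and $v$ when $u\not\perp v\mid W\setminus\{u,v\}$. Start from $W=V$. While $W$ is non-empty, choose a simplicial vertex $v$ of $H_W$, record its closed neighborhood $Q_v$, delete $v$ from $W$, and recompute $H_W$. This takes at most $\sum_{m<p}\binom m2=\binom p3$ tests.

To justify one iteration, regard the vertices outside $W$ as latent. By Lemma~\ref{lm:block}, a vertex with no proper descendant in $W$ is simplicial in $H_W$, so a choice is always available. Let $v$ be the chosen vertex, and let $x,y\in W\setminus\{v\}$ be non-neighbors in $H_W$. They are not both neighbors of $v$, so $W\setminus\{v,x,y\}$ separates them in $H_W$. By (M1) and (M2), they are non-neighbors in $H_{W\setminus\{v\}}$. By induction every $H_W$ that occurs is a subgraph of $H$, and every $Q_v$ is a clique of $H$.

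Now return to the observed set $V$, and let $F$ be a block. By Lemma~\ref{lm:block}, (M1) and (M2), $F$ is a clique of $H_W$ as long as $F\subseteq W$. Hence $F\subseteq Q_v$, where $v$ is the first member of $F$ to be deleted. For any edge $i-j$, the collection
\[
\mS=\{S:\ S\subseteq Q_v\cap B\text{ for some }v\in V\}
\]
is therefore admissible. It has at most $p\,2^\omega$ members, and we run Steps 1 and 2 with it. \qed

\subsection{Proof of Corollary 1}

Corollary 1 of \citet{kb} implies the following bound. For a Gaussian partial correlation $\rho$ of order at most $m<n-4$ with $|\rho|\le\bar\rho$, and for $0<\gamma<2$,
\[
\mathbb P(|\hat\rho-\rho|>\gamma)\le C_1n\left(\frac{4-\gamma^2}{4+\gamma^2}\right)^{n-m-4}\le C_1n\exp\{-(n-m-4)\gamma^2/2\},
\]
where $C_1$ depends only on $\bar\rho$. Our tests have order at most $\log_2\kappa+2=o(n)$. Their total number is at most $p^4\max\kappa=\exp\{O(n^\alpha+n^\beta)\}$. Take $\gamma=n^{-d}/3$. Since $1-2d>\max(\alpha,\beta)$, a union bound shows that all tests are correct with probability tending to one. Theorem~\ref{th:main} then applies. \qed

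\subsection{Proof of Theorem 3}

(a) We have $|\adj(i)\cap C|+|\adj(j)\cap C|=|B|+|C|$. By symmetry, assume that the first term is at most the second. Test the sets $\adj(i)\setminus(\{j\}\cup D)$ for all $D\subseteq\adj(i)\cap C$.

Suppose that $i$ and $j$ are non-adjacent. Let $Y$ be $V$ with all descendants of their common children removed. Then $\an(Y)=Y$, both $i$ and $j$ are in $Y$, and $i-j$ is not an edge of $M(Y)$. The set $Z=(\adj(i)\cap Y)\setminus\{j\}$ contains all neighbors of $i$ in $M(Y)$, so $i\perp j\mid Z$. Every vertex of $\adj(i)\setminus Y$ is reached from a common child by a directed path that avoids $i$ and $j$, and so belongs to $C$. Thus $Z$ is one of the tested sets.

\smallskip
(b) Take disjoint sets $Q_0,Q_i,Q_j$ of sizes $b-1$, $\lfloor(c-b)/2\rfloor-1$ and $\lceil(c-b)/2\rceil-1$. Put $R_i=Q_0\cup Q_i$, $R_j=Q_0\cup Q_j$ and $R=R_i\cup R_j$. For $T\subseteq R$, define $\mG_T$ on $R\cup\{i,j,k,s_i,s_j,s_k\}$ as follows.
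\begin{itemize}
\item $T$ carries a complete DAG, $\pa(i)=T\cap R_i$, and $\pa(j)=T\cap R_j$.
\item $\pa(k)=\{i,j\}$, and $\pa(r)=\{k\}$ for $r\in R\setminus T$.
\item $\pa(s_i)=R_i\cup\{i\}$, $\pa(s_j)=R_j\cup\{j\}$, and $\pa(s_k)=R\cup\{k\}$.
\end{itemize}
Let $\mG^+$ be $\mG_\emptyset$ with $i\to j$ added. In all these DAGs, each family is contained in the family of $k$, $s_i$, $s_j$ or $s_k$, and these four families do not depend on $T$. So the DAGs share one moral graph. In it, $B=Q_0\cup\{k\}$ has $b$ elements, and $A=C=R\cup\{k,s_i,s_j\}$ has $c$ elements.

Suppose that $i\perp j\mid Z$ in $\mG_T$. Then $Z$ contains no descendant of $k$, so $Z\cap R\subseteq T$. Also $Z$ contains $\pa(i)$ or $\pa(j)$. Otherwise there would be a parent of each outside $Z$, and these two vertices are equal or adjacent. Hence
\[
T\cap R_i=Z\cap R_i\qquad\text{or}\qquad T\cap R_j=Z\cap R_j .
\]
For fixed $Z$ and uniformly random $T$, this has probability at most $2\cdot2^{-h}$, where $h=|R_i|=\lfloor(b+c)/2\rfloor-2$.

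Consider a pair search with at most $N$ tests, and fix its random choices. On $\mG^+$ every test reports dependence. Its run on $\mG_T$ is the same unless one of the sets used on $\mG^+$ separates $i$ and $j$ in $\mG_T$. This has probability at most $2N2^{-h}$. The correct outputs differ, so after averaging over the random choices we need $2N2^{-h}\ge1/3$. Thus $N\ge2^h/6$. \qed

\subsection{Proof of Theorem 4}

Let $B=V(J)$. Let $\mathcal E$ consist of the edges of $J$ and the pairs $\{x,i\}$ and $\{x,j\}$ for $x\in B$. For cliques $S\subseteq W$ of $J$ with $S\ne B$, define $\mG^+(W,S)$ as follows.
\begin{itemize}
\item $W\cup\{i,j\}$ carries a complete DAG in the order $S,\ i,\ j,\ W\setminus S$.
\item Each vertex of $B\setminus W$ has parents $i$ and $j$.
\item For each $e\in\mathcal E$ there is a childless vertex $m_e$ with parent set $e$.
\end{itemize}
Obtain $\mG^-(W,S)$ by deleting $i\to j$. Every vertex of the non-empty set $B\setminus S$ is a common child of $i$ and $j$. So all these DAGs have the same moral graph $H$, which consists of $i-j$ and the triangles $e\cup\{m_e\}$. It has the stated size, $H[B]=J$, and $|A|=3|B|$.

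We claim that a test $(u,v,Z)$ has the same answer in $\mG^+(W,S)$ and $\mG^-(W,S)$ unless $Z\cap B=S$. Let $M^+\supseteq M^-$ be the graphs $M(Z\cup\{u,v\})$ for the two DAGs. They coincide if $Z$ meets $B\setminus S$, or if $j$ is not a vertex of them. So suppose that $j$ is a vertex and that some $s\in S$ is outside $Z$. If $i$ is a vertex of $M^-$, the graphs differ at most in the edge $i-j$, which can be replaced by $i-s-j$ on any path. If $i$ is not a vertex of $M^-$, then $i\notin\{u,v\}$ and $M^-=M^+-i$. The neighbors of $i$ in $M^+$ then form the clique $S\cup\{j\}$, so $i$ can be skipped on any path. The claim follows from (M1).

A procedure that decides $i-j$ must give different outputs on the two DAGs. Therefore, when run on $\mG^+(W,S)$, it performs a test with $Z\cap B=S$ with probability at least $1/3$.

(a) The tests of a non-adaptive procedure do not depend on the DAG. Take $W=S$ and sum over the cliques $S\ne B$, of which there are at least $\kappa-1$. The expected number of tests is at least $(\kappa-1)/3$.

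(b) Fix a clique $W$ of size $\omega$. The DAGs $\mG^+(W,S)$ with $S\subsetneq W$ have the same skeleton and v-structures, so they answer all tests alike \citep{vp}. Summing over these $2^\omega-1$ sets shows that the expected number of tests on any one of them is at least $(2^\omega-1)/3$. Taking $|S|=\omega-1$ gives the bound on the order. \qed

\end{document}
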